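# A Short Regret Analysis for Reinforcement Learning with Trajectory Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reinforcement learning with trajectory feedback, the agent sees the states and actions of each episode, but only the sum of its rewards. Efroni, Merlis and Mannor (2021) proposed a tractable algorithm for this setting, UCBVI-TS, and bounded its regret when both the reward and the transition model are unknown. We give a short proof of their theorem, for the same algorithm with the same parameters. The proof rests on two elementary inequalities: one compares the sampled noise with its negation, and the other is a change of measure between trajectories. It also yields a better bound. The leading term shrinks by a factor of $\sqrt{SH}$, where $S$ is the number of states and $H$ is the horizon, and the lower-order term disappears.

## 1 Introduction

In many applications of Reinforcement Learning (RL), it is easier to score a whole episode than to score each action. Efroni, Merlis and Mannor (2021), henceforth EMM, formalized this as *RL with trajectory feedback*. Their algorithm, UCBVI-TS, estimates the reward by least squares and perturbs it as in Thompson Sampling (TS). It then adds an optimistic bonus and plans in the empirical model.

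Their main result (Theorem 5 of EMM) concerns $S$ states, $A$ actions and horizon $H$. It states that with probability greater than $1-\delta$, the regret after any number $K$ of episodes is

$$
\mathcal O\Big(SH(SA+H)\sqrt{AHK\log K}\,\log^{3/2}\tfrac{SAHK}{\delta}\;+\;H^2\sqrt S\,(SA+H)^2\sqrt{\log K}\,\log^2\tfrac{SAHK}{\delta}\Big). \tag{1}
$$

Any proof faces two obstacles. First, the sampled reward is often not optimistic. Second, the agent plans in the empirical model but collects its data in the true one. In this work, we handle each obstacle with one inequality whose proof takes a few lines.

After fixing notation (Section 2), we show that the symmetry of the noise gives optimism in expectation (Section 3). We then compare the two models on whole trajectories (Section 4). Together, these bound the expected regret of an episode by a single quantity, the *width* of its trajectory, and the squared widths are bounded by a telescoping sum (Section 5). The resulting theorem implies (1). It also removes the extra $\sqrt S$ that EMM pay for an unknown model, which answers a question they left open.

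Appendix A completes the proof, and Appendix B states the four standard probability inequalities that we quote. No lemma of EMM is used. Table 1 compares the two proofs.

| | EMM | This work |
|---|---|---|
| Exploration | Anti-concentration, Markov's inequality, symmetrization with an independent copy | Lemma 1 |
| Model error | Perturbation bound for occupancy measures, applied to three error terms | Lemma 2, applied once |
| Summation | Expected potential and expected visitation lemmas, via Azuma and Freedman | One telescoping sum and Ville's inequality |
| Regret | $\tilde{\mathcal O}(S^2A^{3/2}H^{3/2}\sqrt K)$ | $\tilde{\mathcal O}((SA)^{3/2}H\sqrt K)$ |

*Table 1: Two analyses of UCBVI-TS. The last row hides logarithms and takes $SA\ge H$.*

## 2 Notations and Definitions

We work in the setting of EMM. A Markov Decision Process (MDP) has a time-independent transition kernel $P$ and rewards in $[0,1]$ with mean $r\in[0,1]^m$, where $m=SA$. A policy $\pi$ maps a state and a time-step to an action, and $V_h^\pi$ is its value from step $h$. An optimal policy is denoted by $\pi^*$ and its value by $V^*_h$, with $V^*_{H+1}=0$.

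A *trajectory* $\tau$ is a nonempty sequence of at most $H$ state-action pairs. Its frequency vector $d=d(\tau)\in\mathbb R^m$ counts the visits to each pair, so $\|d\|_1\le H$.

**Interaction Model.** Episode $k$ starts at a state $s_1^k$, which may depend on the past. The agent plays a policy $\pi_k$ for $H$ steps. It observes the trajectory $\tau_k$, the final state $s_{H+1}^k$ and the total reward $\hat V_k$. Given the past and the episode's states and actions, the $H$ rewards are independent, with means given by $r$. The regret is

$$
\mathrm R(K)=\sum_{k=1}^K\Delta_k,\qquad \Delta_k=V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\in[0,H].
$$

The $\sigma$-algebra $F_k$ contains everything up to the end of episode $k$, together with $s_1^{k+1}$.

**Estimators.** With $\hat d_k=d(\tau_k)$, let

$$
n_k=\sum_{j\le k}\hat d_j,\qquad A_k=HI_m+\sum_{j\le k}\hat d_j\hat d_j^T,\qquad \hat r_k=A_k^{-1}\sum_{j\le k}\hat d_j\hat V_j .
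$$

Since $A_0=HI_m\preceq A_k\preceq(H+kH^2)I_m$, we have

$$
\log\frac{\det A_k}{\det A_0}\le m\log(1+kH). \tag{2}
$$

The row $\bar P_k(\cdot|s,a)$ is the empirical distribution of the $n_k(s,a)$ observed successors of $(s,a)$. As in EMM, it is zero if $n_k(s,a)=0$. A trajectory generated by such a kernel ends as soon as it has visited a pair with a zero row.

**Notations.** Given an initial state, $\mathbb E_\pi$ and $\bar{\mathbb E}_\pi$ denote expectations over a trajectory of $\pi$ under $P$ and under an empirical kernel $\bar P$, respectively. The empirical occupancy measure is $\bar d_\pi=\bar{\mathbb E}_\pi[d]$. We write $\|x\|_M=\sqrt{x^TMx}$, and $\mathrm{KL}$ for the Kullback–Leibler divergence. Logarithms are natural.

## 3 From Symmetric Noise to Optimism in Expectation

If the noise $\xi$ always favored the optimal policy, it would act as an exploration bonus. One of $\xi$ and $-\xi$ always does favor it, and the two have the same law. The next lemma turns this into a bound whose error involves only the point that is actually selected.

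**Lemma 1 (Reflection).** *Let $\mathcal D\subset\mathbb R^m$ be finite, let $\theta\in\mathbb R^m$, and let $\xi$ be an integrable random vector with the same law as $-\xi$. Let $d_\xi\in\arg\max_{d\in\mathcal D}d^T(\theta+\xi)$. Then, for every $d_*\in\mathcal D$,*

$$
d_*^T\theta+\mathbb E|d_*^T\xi|\le\mathbb E\big[d_\xi^T\theta+3|d_\xi^T\xi|\big].
$$

*Proof.* Let $J(x)=\max_{d\in\mathcal D}d^T(\theta+x)$. Using $d_\xi$ as a candidate at $-\xi$ gives $J(-\xi)\ge J(\xi)-2d_\xi^T\xi$. Using $d_*$ as a candidate at both $\xi$ and $-\xi$, we therefore get

$$
d_*^T\theta+|d_*^T\xi|\le\max\{J(\xi),J(-\xi)\}\le J(-\xi)+2|d_\xi^T\xi|. \tag{3}
$$

Take expectations, and note that $\mathbb EJ(-\xi)=\mathbb EJ(\xi)=\mathbb E[d_\xi^T(\theta+\xi)]$. ∎

**Relation to Linear Bandits.** Kitamura, Liu and Szepesvári (2026) obtain optimism in expectation from the absolute value of the noise. They do so by changing the algorithm, which solves for both signs and keeps the better one. The first inequality in (3) is their mechanism. The second shows that ordinary TS can be analyzed in the same way, with the reflection appearing only in the proof.

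## 4 From the Empirical Model to the True Model

The chain rule for KL divergence turns errors in single transitions into an error on whole trajectories. We cannot apply it directly, because rarely visited pairs contribute large terms and unvisited pairs have no empirical distribution. We therefore follow the empirical model only until the accumulated error reaches one.

**Lemma 2 (Change of Measure).** *Fix a policy $\pi$ and an initial state. Let $\epsilon\in[0,\infty)^m$ be such that whenever $\epsilon(s,a)<1$, the row $\bar P(\cdot|s,a)$ is nonzero and*

$$
\mathrm{KL}\big(\bar P(\cdot|s,a)\,\|\,P(\cdot|s,a)\big)\le\epsilon(s,a).
$$

*Let $\kappa(\tau)=\min\{1,d(\tau)^T\epsilon\}$. Then, for every function $f$ from trajectories to $[0,1]$,*

$$
\bar{\mathbb E}_\pi[f]\le\mathbb E_\pi\big[f+f^2+18\kappa\big].
$$

*Proof.* Let $p$ and $\bar p$ be the laws of the trajectory under $P$ and $\bar P$. Define a third law $q$, which draws $s_{h+1}$ from $\bar P$ if $\sum_{j\le h}\epsilon(s_j,a_j)<1$, and from $P$ otherwise.

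Every trajectory with $\kappa<1$ has the same probability under $q$ and $\bar p$. The two laws therefore also give the same total mass to $\{\kappa=1\}$, where $f\le\kappa$. Hence $\bar{\mathbb E}_\pi[f]\le\mathbb E_q[f+\kappa]$.

The values of $\epsilon$ at the steps where $q$ uses $\bar P$ sum to at most $\kappa$. By the chain rule, $\mathrm{KL}(q\|p)\le\mathbb E_q[\kappa]$. Combining the two bounds and using $\log t\le t-1$,

$$
\bar{\mathbb E}_\pi[f]\le\mathbb E_q[f+2\kappa]-\mathrm{KL}(q\|p)=\mathbb E_q\Big[\log\frac{e^{f+2\kappa}\,p}{q}\Big]\le\mathbb E_\pi\big[e^{f+2\kappa}-1\big].
$$

Finally, since $f,\kappa\in[0,1]$,

$$
e^{f+2\kappa}-1=(e^f-1)+e^f(e^{2\kappa}-1)\le f+f^2+e(e^2-1)\kappa,
$$

and $e(e^2-1)<18$. ∎

**Relation to Other Change-of-Measure Bounds.** The central step is the Donsker–Varadhan argument, which Talebi and Maillard (2018) and Ménard et al. (2021) apply to single transitions. Similar comparisons of whole trajectories follow from the subadditivity of the squared Hellinger distance (Foster et al. 2021, 2024). Stopping an accumulated divergence at a threshold also appears in Chen et al. (2025) and Goel, Pei and Wang (2026). Lemma 2 is a version of these ideas that has a direct proof.

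## 5 The Regret of UCBVI-TS

Algorithm 1 is UCBVI-TS with the parameters of EMM. Their formula does not define the bonus $b_0$, so we allow the first policy to be arbitrary.

> **Algorithm 1: UCBVI-TS (EMM)**
>
> **Require:** $\delta\in(0,1)$. For $k\ge1$, set
> $$L_k=\log\frac{40mH^2k^3}{\delta},\qquad v_k=3\sqrt{mH\log\frac{10kH^2}{\delta}},\qquad b_k(s,a)=H\sqrt{\frac{L_k}{\max\{n_k(s,a),1\}}}.$$
> **For** $k=1,2,\dots$
> 1. Draw $\xi_k\sim\mathcal N(0,v_k^2A_{k-1}^{-1})$.
> 2. Choose $\pi_k\in\arg\max_\pi\bar d_\pi^T(\hat r_{k-1}+b_{k-1}+\xi_k)$, where $\bar d_\pi$ is computed under $\bar P_{k-1}$ from $s_1^k$.
> 3. Play $\pi_k$ and update the estimators.

We measure the uncertainty about the reward and the transitions together. For a trajectory with frequency vector $d$, let

$$
x_k=\|d\|^2_{A_{k-1}^{-1}},\qquad y_k=\sum_{s,a}\frac{d(s,a)}{n_{k-1}(s,a)+1},\qquad w_k=\sqrt{\min\{1,\,x_k+y_k\}}.
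$$

We call $w_k$ the *width* of the trajectory, and set $\sigma_k=\sqrt{\mathbb E[w_k(\tau_k)^2\mid F_{k-1}]}$. The next lemma says that an episode can have large expected regret only if its width is large (see Appendix A.2 for the full proof).

**Lemma 3 (Regret of One Episode).** *With probability at least $1-\delta/5$, for all $k\ge1$,*

$$
\mathbb E[\Delta_k\mid F_{k-1}]\le90\,H(m+H)L_k\,\sigma_k .
$$

*Proof sketch.* By Lemma 1, the optimal value is at most the empirical expectation of $d^Tr+Bw_k$, where $B$ is of order $H(m+H)L_k$. Lemma 2 moves this expectation to the true model, where the mean of $d^Tr$ is the value of the played policy.

Summing over episodes gives the main result (see Appendix A.3).

**Theorem 4 (Regret of UCBVI-TS).** *For any $\delta\in(0,1)$, with probability greater than $1-\delta$, simultaneously for all $K\ge1$,*

$$
\mathrm R(K)\le600\,H(SA+H)\sqrt{SAK}\,\log^{3/2}\frac{40SAH^2K^3}{\delta}.
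$$

For $K\ge2$ we have $L_K\le9\log(SAHK/\delta)$. Up to a constant, the bound is then the first term of (1) divided by $\sqrt{SH\log K}$. Theorem 4 therefore implies (1), with no restriction on $S$, $A$, $H$ or $\delta$. (At $K=1$, the factor $\log K$ in (1) has to be read as a constant.)

## 6 Discussion and Conclusions

We reproved the regret guarantee of UCBVI-TS from a reflection and a change of measure. When $SA\ge H$, Theorem 4 gives $\tilde{\mathcal O}((SA)^{3/2}H\sqrt K)$, the rate that EMM obtain for TS with a *known* model. The gain comes from Lemma 2. An $\ell_1$ bound on occupancy measures multiplies the model error by the largest possible reward uncertainty. Lemma 2 instead charges for the second moment of that uncertainty along the trajectories that are played.

Frequentist analyses of TS usually prove optimism with fixed probability and then convert it into a regret bound (Agrawal and Goyal 2013; Abeille and Lazaric 2017; Russo 2019; Janz, Litvak and Szepesvári 2024). Perneczky, Abeille and Janz (2026) carry out the conversion with the Gaussian Poincaré and Cantelli inequalities. Kitamura, Liu and Szepesvári (2026) and Gopalan (2026) avoid the probability of optimism for modified bandit algorithms. Lemma 1 avoids it without modifying the algorithm.

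The remaining steps of our proof are standard. The role of the bonus is from Azar, Osband and Munos (2017), and the log-determinant potential is as in Abbasi-Yadkori, Pál and Szepesvári (2011). Applying that potential to observed trajectories is due to EMM. Lemma 3 has the form of an information-ratio bound (Russo and Van Roy 2016). Inequality (7) below is the usual exponential-moment bound on selection bias (cf. Russo and Zou 2016).

Later work on trajectory feedback studies other algorithms. Cassel et al. (2024) simplify the analysis by planning for an ensemble of perturbations, and obtain regret $\tilde{\mathcal O}(\sqrt{d^5H^7K})$ in $d$-dimensional linear MDPs. Du et al. (2025) and Liu et al. (2026) treat feedback on segments of an episode. Zhang et al. (2025) reach the asymptotically near-optimal rate $\tilde{\mathcal O}(\sqrt{SAH^3K})$ using tighter confidence regions and a reference model. We know of no earlier proof that removes the extra $\sqrt S$ for UCBVI-TS itself, and we do not know whether the remaining factor $(SA)^{3/2}$ is tight for this algorithm.

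## Appendix A: Analysis of UCBVI-TS

### A.1 The Good Event

Let $\mathbb G$ be the event that, for all $k\ge1$, all $(s,a)$ and all $h\le H$,

$$
\|\hat r_k-r\|_{A_k}\le v_{k+1}/2, \tag{G1}
$$

$$
\big(P(\cdot|s,a)-\bar P_k(\cdot|s,a)\big)^TV^*_{h+1}\le b_k(s,a), \tag{G2}
$$

$$
\mathrm{KL}\big(\bar P_k(\cdot|s,a)\,\|\,P(\cdot|s,a)\big)\le\frac{2SL_k}{n_k(s,a)}\quad\text{if }n_k(s,a)\ge1. \tag{G3}
$$

We show that $\Pr(\mathbb G)\ge1-\delta/5$.

**Rewards.** Given the past and the states and actions of episode $k$, the noise $\hat V_k-\hat d_k^Tr$ is $\sqrt H/2$-sub-Gaussian by (B2). Apply (B1) with $\lambda=H$ and failure probability $\delta/10$, and use (2) and $\|r\|_2\le\sqrt m$. With $\ell=\log(10(k+1)H^2/\delta)\ge2$, we get for all $k$

$$
\|\hat r_k-r\|_{A_k}\le\frac{\sqrt H}{2}\sqrt{2m\ell}+\sqrt{mH}\le\sqrt{2mH\ell}\le v_{k+1}/2 .
$$

**Transitions.** At an unvisited pair, (G2) holds because $b_k(s,a)\ge H$. For the other pairs, draw in advance an i.i.d. sequence of successors of each $(s,a)$. Then $\bar P_k(\cdot|s,a)$ is the empirical distribution of its first $n$ terms, for some $n\le kH$.

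Fix $k,s,a,h$ and $n$. By (B2), the inequality in (G2) fails with probability at most $e^{-2L_k}$. By (B3), the one in (G3) fails with probability at most $(n+1)^Se^{-2SL_k}\le e^{-L_k}$. The total failure probability is therefore at most

$$
\sum_{k\ge1}m\cdot kH\cdot(H+1)\,e^{-L_k}\le\sum_{k\ge1}\frac{\delta}{20k^2}\le\frac\delta{10}.
$$

### A.2 Proof of Lemma 3

Fix $k$ and condition on $F_{k-1}$. We drop the index $k$ from $L,v,\xi,x,y,w,\sigma$, and the index $k-1$ from $\hat r,b,n,\bar P$. Set

$$
B=15H(m+H)L .
$$

We must bound the expected regret of the episode by $6B\sigma$. Since $\Delta_k\le H$, we may assume that

$$
2B\sigma<H. \tag{4}
$$

This excludes $k=1$, where $w\equiv1$. We use (G1)–(G3) only at index $k-1$, where they are determined by $F_{k-1}$.

Below, $\mathbb E$ and $\bar{\mathbb E}$ average over $\xi$ and over a trajectory of the resulting policy $\pi_k$, generated by $P$ and by $\bar P$, respectively. Every trajectory has $x,y\le H$, and every pair has $n(s,a)+1\le kH$. Hence

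$$
x\le Hw^2,\qquad y\le Hw^2,\qquad \frac1{kH}\le w^2\le1. \tag{5}
$$

**Step 1: Optimism in expectation.** By (G2), for $a=\pi^*(s,h)$,

$$
V_h^*(s)\le r(s,a)+b(s,a)+\bar P(\cdot|s,a)^TV^*_{h+1}.
$$

Iterating over $h$ gives $V_1^*(s_1^k)\le\bar d_{\pi^*}^T(r+b)$. By (G1) and the formula for the mean absolute value of a Gaussian,

$$
\bar d_{\pi^*}^T(r-\hat r)\le\frac v2\|\bar d_{\pi^*}\|_{A_{k-1}^{-1}}\le\sqrt{\frac2\pi}\,v\,\|\bar d_{\pi^*}\|_{A_{k-1}^{-1}}=\mathbb E|\bar d_{\pi^*}^T\xi| .
$$

Apply Lemma 1 to the set of all $\bar d_\pi$, with $\theta=\hat r+b$. Since $|\bar d_\pi^T\xi|\le\bar{\mathbb E}_\pi|d^T\xi|$ for every $\pi$ and $\xi$, we obtain

$$
V_1^*(s_1^k)\le\bar{\mathbb E}\big[d^Tr+d^T(\hat r-r)+d^Tb+3|d^T\xi|\big]. \tag{6}
$$

**Step 2: Bounding the errors by the width.** Let $z=A_{k-1}^{1/2}\xi/v$, a standard Gaussian vector. By Cauchy–Schwarz, (G1) and (5),

$$
d^T(\hat r-r)\le\frac v2\sqrt H\,w,\qquad d^Tb\le H\sqrt{2LHy}\le H^2\sqrt{2L}\,w,\qquad|d^T\xi|\le v\sqrt H\,\|z\|_2\,w .
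$$

The middle bound also uses $\max\{n,1\}\ge(n+1)/2$.

In the last bound, $\|z\|_2$ and $w$ are dependent. To separate them, apply Jensen's inequality to $t\mapsto e^{t^2/4}$ under the probability weights $w/\bar{\mathbb E}[w]$. By (5) and $\mathbb Ee^{\|z\|_2^2/4}=2^{m/2}$,

$$
\exp\bigg(\frac14\Big(\frac{\bar{\mathbb E}[w\|z\|_2]}{\bar{\mathbb E}[w]}\Big)^2\bigg)\le\frac{\bar{\mathbb E}\big[w\,e^{\|z\|_2^2/4}\big]}{\bar{\mathbb E}[w]}\le2^{m/2}\sqrt{kH}\le e^{mL/2}. \tag{7}
$$

Thus $\bar{\mathbb E}[w\|z\|_2]\le\sqrt{2mL}\,\bar{\mathbb E}[w]$. Since $v\sqrt H\le3H\sqrt{mL}$, the last three terms of (6) contribute at most

$$
\Big(\tfrac32H\sqrt{mL}+H^2\sqrt{2L}+9\sqrt2\,HmL\Big)\bar{\mathbb E}[w]\le B\,\bar{\mathbb E}[w].
$$

We conclude that

$$
V_1^*(s_1^k)\le\bar{\mathbb E}[\Phi],\qquad\text{where }\Phi=d^Tr+Bw\in[0,2B]. \tag{8}
$$

**Step 3: Moving to the true model.** Let $\epsilon(s,a)=4SL/(n(s,a)+1)$. It exceeds one at unvisited pairs, so by (G3) it satisfies the hypothesis of Lemma 2. Moreover, $\kappa=\min\{1,4SLy\}\le4SLw^2$.

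By (4), the function $f=\sigma\Phi/H$ takes values in $[0,1]$. Apply Lemma 2 to $f$, average over $\pi_k$, and multiply by $H/\sigma$:

$$
\bar{\mathbb E}[\Phi]\le\mathbb E[\Phi]+\frac\sigma H\,\mathbb E[\Phi^2]+72HSL\,\sigma .
$$

Here $\mathbb E[\Phi]\le\mathbb E[V_1^{\pi_k}(s_1^k)]+B\sigma$. Also, $\sqrt{\mathbb E[\Phi^2]}\le H+B\sigma\le\frac32H$, by the triangle inequality and (4). Together with (8), this gives

$$
\mathbb E[\Delta_k\mid F_{k-1}]\le\Big(B+\tfrac94H+72HSL\Big)\sigma\le6B\sigma. \qquad∎
$$

### A.3 Proof of Theorem 4

For $t_i\ge0$, we have $\min\{1,\sum_it_i\}\le2\sum_i\log(1+t_i)$. Also, $\det A_k=(1+x_k(\tau_k))\det A_{k-1}$. Therefore

$$
w_k(\tau_k)^2\le2\log\frac{\det A_k}{\det A_{k-1}}+2\sum_{s,a}\log\frac{n_k(s,a)+1}{n_{k-1}(s,a)+1}.
$$

The right side telescopes. By (2) and $n_K(s,a)\le KH$,

$$
\sum_{k\le K}w_k(\tau_k)^2\le4m\log(1+KH)\le4mL_K .
$$

It remains to pass between sums and their conditional expectations. Let $X_k\in[0,1]$ be adapted to $(F_k)$, with $\mu_k=\mathbb E[X_k\mid F_{k-1}]$. On $[0,1]$ we have $e^t\le1+2t$ and $e^{-t}\le1-t/2$. Hence both

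$$
\exp\sum_{k\le K}(X_k-2\mu_k)\qquad\text{and}\qquad\exp\sum_{k\le K}(\mu_k/2-X_k)
$$

are supermartingales. Apply (B4) with $\delta'=\delta/4$ to the first with $X_k=\Delta_k/H$, and to the second with $X_k=w_k(\tau_k)^2$. Since $\log(4/\delta)\le L_K$, with probability at least $1-\delta/2$, for all $K$,

$$
\mathrm R(K)\le2\sum_{k\le K}\mathbb E[\Delta_k\mid F_{k-1}]+HL_K,\qquad\sum_{k\le K}\sigma_k^2\le8mL_K+2L_K\le10mL_K .
$$

Combine this with Lemma 3 and Cauchy–Schwarz. With probability at least $1-\delta/2-\delta/5>1-\delta$, for all $K\ge1$,

$$
\mathrm R(K)\le180\,H(m+H)L_K\sqrt{10mKL_K}+HL_K\le600\,H(m+H)\sqrt{mK}\,L_K^{3/2}. \qquad∎
$$

## Appendix B: Useful Results

A random variable $\eta$ is $\rho$-sub-Gaussian if $\mathbb Ee^{t\eta}\le e^{t^2\rho^2/2}$ for all real $t$.

**(B1) Confidence ellipsoid** (Abbasi-Yadkori, Pál and Szepesvári 2011, Theorem 2). Let $Y_k=u_k^T\theta+\eta_k$. Suppose that, for some filtration, $u_k\in\mathbb R^m$ is predictable, and $\eta_k$ is adapted and conditionally $\rho$-sub-Gaussian. For $\lambda>0$, let $M_k=\lambda I_m+\sum_{j\le k}u_ju_j^T$ and $\hat\theta_k=M_k^{-1}\sum_{j\le k}u_jY_j$. Then, with probability at least $1-\delta'$, for all $k\ge0$,

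$$
\|\hat\theta_k-\theta\|_{M_k}\le\rho\sqrt{\log\frac{\det M_k}{\det M_0}+2\log\frac1{\delta'}}+\sqrt\lambda\,\|\theta\|_2 .
$$

**(B2) Hoeffding's inequality.** A centered sum of $n$ independent variables in $[0,c]$ is $c\sqrt n/2$-sub-Gaussian. In particular, their average falls below its mean by more than $t>0$ with probability at most $e^{-2nt^2/c^2}$.

**(B3) Method of types** (Cover and Thomas 2006, Theorem 11.2.1). If $\hat p$ is the empirical distribution of $n$ independent samples from a distribution $p$ on $S$ points, then $\Pr(\mathrm{KL}(\hat p\|p)>t)\le(n+1)^Se^{-nt}$.

**(B4) Ville's inequality.** A nonnegative supermartingale that starts at $1$ ever reaches $1/\delta'$ with probability at most $\delta'$.
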